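# THE COST IN PROJECTIONS OF A TWICE DIFFERENTIABLE MERIT FUNCTION WITHOUT SPURIOUS STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The implicit Lagrangian is a differentiable merit function for complementarity problems over any closed convex cone in $\Re^n$. It has no spurious stationary points on strongly monotone problems, and it is evaluated with two projections. We ask what a second derivative would cost. Consider a deterministic Borel algorithm that sees the cone only through projections and evaluates, for every cone, such a merit function that is also twice continuously differentiable away from the solutions. We show that one function value takes at least $(n-3)/4$ projections in the worst case, provided that either the derivatives obey local bounds independent of the cone or the algorithm is locally semialgebraic. The bounds may depend on $n$ in any way, and the algorithm may adapt, branch and round. Conversely, $4n+6$ projections suffice. Under similar provisos, a continuously differentiable approximation of the projection itself, to a small fixed accuracy, also costs order $n$ projections.

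**KEY WORDS.** Complementarity problem, merit function, implicit Lagrangian, smoothing, oracle complexity, topological degree.

## 1 Introduction

Fukushima's regularized gap function [Fuk92] and Mangasarian and Solodov's implicit Lagrangian [MaS93] replace a variational inequality or a complementarity problem by a differentiable minimization problem. Tseng, Yamashita and Fukushima [TYF96] derived both from one construction, which works for every closed convex cone and uses the cone only through projections. The D-gap function [Pen97], [YTF97] does the same for convex sets. These functions are in general not twice differentiable, even away from the solutions, so Newton methods for them use generalized Hessians [SFQ97]. Smoother reformulations are available for the nonnegative orthant [Man76], but they use its coordinates.

Can the cone-independent construction of [TYF96] be given a second derivative, at the price of a few more projections, without creating stationary points that are not solutions? We show that, under a mild regularity condition, the price is of exact order $n$.

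Following [TYF96], we consider the problem

$$\text{[GNCP]}\qquad \text{Find } x \text{ with}\quad G(x)\in K,\quad H(x)\in K^\circ,\quad \langle G(x),H(x)\rangle=0 .$$

Here $K$ is a cone in $\Re^n$, which will always mean a nonempty closed convex cone, $K^\circ$ is its polar, and $G,H:\Re^n\to\Re^n$. Write $w=(u,v)\in\Re^{2n}$, let $P_K$ be the projection onto $K$, and put

$$\Gamma_K=\{(u,v)\in K\times K^\circ:\langle u,v\rangle=0\},\qquad R_K(w)=u-P_K(u+v).$$

The natural residual $R_K$ vanishes exactly on $\Gamma_K$. It is 1-Lipschitz because $2P_K-I$ is. The implicit Lagrangian with parameter $1/2$ is $f(G(x),H(x))$, where

$$f(u,v)=\tfrac34\|u\|^2-\|P_K(u+v/2)\|^2+\|P_K(v+u/2)\|^2. \tag{1}$$

By [TYF96, Proposition 2.2 and the proof of Theorem 4.1],

$$\tfrac12\|R_K\|^2\le f\le\|R_K\|^2,\qquad \langle\nabla_uf,\nabla_vf\rangle\le0 . \tag{2}$$

We allow constructions far more general than (1). A *scheme with $k$ projections* consists of Borel maps $Z_1,\dots,Z_k,\Phi$ that do not depend on the cone. Its *run* on a cone $K$ at a point $w$ is

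$$z_j=Z_j(w,y_1,\dots,y_{j-1}),\qquad y_j=P_K(z_j),\qquad j=1,\dots,k,$$

and its output is $\Phi_K(w)=\Phi(w,y_1,\dots,y_k)$. We call the $z_j$ *queries* and the $y_j$ *answers*. The maps need not be continuous, and all work other than projection is free.

A *merit scheme* is one whose output $\pi_K$ is, for every cone $K$, nonnegative and continuously differentiable with zero set $\Gamma_K$. We require very little about stationary points:

**S:** For every cone $K$, the map $g_K=\nabla_u\pi_K-\nabla_v\pi_K$ has no zero outside $\Gamma_K$.

Since $g_K(x,c-x)$ is the gradient of $x\mapsto\pi_K(x,c-x)$, condition S excludes spurious stationary points only for the problems $G(x)=x$, $H(x)=c-x$. These are the simplest strongly monotone problems, with solution $P_K(c)$.

Our lower bound needs one of the following two regularity conditions. For $\rho>1$, let $D_\rho$ be the set of pairs $(K,w)$ with $\|w\|\le\rho$ and $\|R_K(w)\|\ge1/\rho$.

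**U1:** For every $\rho$, the ratio $\|\nabla g_K(w)\|/\|g_K(w)\|$ is bounded on $D_\rho$.

**U2:** For every $\rho$, the outputs on $D_\rho$ are those of a scheme whose maps are semialgebraic.

The bound in U1 may depend arbitrarily on $n$ and $\rho$. The implicit Lagrangian satisfies U1 if $\|\nabla g_K\|$ is read as a Lipschitz constant. Condition U2 asks for no bounds on derivatives. It holds for any program built from arithmetic, square roots and comparisons whose running time is bounded on each $D_\rho$. In particular, such a program may round numbers of bounded size.

We prove three main results. First, a merit scheme that satisfies S and one of U1 and U2, and whose output is $C^2$ outside $\Gamma_K$ for every $K$, has $k\ge(n-3)/4$ (Theorem 4.1). Second, under the analogous regularity conditions, the same bound holds for $C^1$ approximations of $P_K$ to a small absolute accuracy (Theorem 4.2). Such approximations are the basis of smoothing methods [ChM96]. Third, both bounds are attained up to a constant factor (Theorem 5.1).

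The lower bounds are proved in three steps. If the output is $C^2$ for all cones, the information that determines its value also determines its Hessian. An integral of an expression in the gradient and Hessian gives a topological degree. For suitable cones this degree is the determinant of a hidden orthogonal matrix, about which a few projections reveal nothing.

The closest earlier results that we know concern smoothing of nonconvex Lipschitz functions. Kornowski and Shamir [KoS22] trade the number of oracle calls against the Lipschitz constant of the gradient. Jordan et al. [JKLSZ23] exclude deterministic smoothing at dimension-free cost when this constant is polynomial in $n$ and approximate stationary points are preserved. Their argument uses the hardness of the underlying optimization problem, so it does not apply to the problems in S, which one projection solves. The obstructions to second-order smoothing in Hilbert space [NeS73], [Wel73] concern dimension-free constants, which we do not require. Linear lower bounds for matrix problems under matrix–vector queries appear in [SWYZ19], [CHL21].

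As for notation, $\Sigma$ is the unit sphere of $\Re^n$ and $\mathcal O_m$ is the group of orthogonal $m\times m$ matrices. Both carry their uniform probability measures. For a continuous $h:\Sigma\to\Re^n\setminus\{0\}$, we write $\deg h$ for the degree of $h/\|h\|$. For a vector-valued map, $\nabla$ denotes the transposed Jacobian. The lower bounds are trivial for $n\le3$, so Sections 2–4 assume $n\ge4$.

## 2 Properties of a Family of Ellipsoidal Cones

Let $m=\lfloor n/2\rfloor-1$ and $l=n-1-2m\in\{1,2\}$. Write the points of $\Re^n$ as $z=(t,\bar z)$, with $\bar z=(s,a,b)\in\Re^l\times\Re^m\times\Re^m$. For $Q\in\mathcal O_m$, define

$$A_Q(s,a,b)=\bigl(s,\ a+\tfrac12Q^Tb,\ b+\tfrac12Qa\bigr),\qquad K_Q=\{(t,\bar z):t\ge\langle\bar z,A_Q\bar z\rangle^{1/2}\}.$$

The matrix $A_Q$ is symmetric and positive definite, and

$$K_Q^\circ=\{(t,\bar z):-t\ge\langle\bar z,A_Q^{-1}\bar z\rangle^{1/2}\}.$$

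By the equality case of the Cauchy–Schwarz inequality, nonzero vectors $u=(t,\bar u)$ and $v$ satisfy

$$(u,v)\in\Gamma_{K_Q}\iff u\in\partial K_Q\ \text{ and }\ v=\lambda(-t,A_Q\bar u)\ \text{ for some }\lambda>0. \tag{3}$$

Part (a) of the next proposition limits what a projection reveals about $Q$. Part (b) will let us combine answers from two different cones.

**Proposition 2.1** *Let $Q,Q'\in\mathcal O_m$ agree on a subspace $L$ of $\Re^m$. Put $K=K_Q$, $K'=K_{Q'}$ and $E=\Re\times\Re^l\times L\times QL$.*

*(a) For $z\in E$, we have $P_K(z)=P_{K'}(z)=P_{K\cap E}(z)$.*

*(b) Let $z\in E\setminus\{0\}$, $y\in K$ and $y^*\in K^\circ$. For all $z'$ sufficiently near $z$,*

$$\langle y,P_{K'^\circ}(z')\rangle\le0,\qquad\langle y^*,P_{K'}(z')\rangle\le0 .$$

**Proof.** The matrices $A_Q$ and $A_{Q'}$ map $\Re^l\times L\times QL$ onto itself and agree there. Hence $K\cap E=K'\cap E$ and $K^\circ\cap E=K'^\circ\cap E$. Reflection across $E$ preserves both cones, so both projections map $E$ into $E$. This proves (a).

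It also follows from (3) that, for either cone, if one member of a complementary pair of nonzero vectors lies in $E$, then so does the other. We use this fact twice.

Suppose the first inequality in (b) fails along a sequence $z^\nu\to z$. Then $y\notin K'$, and in particular $y\neq0$. Let $d$ be a limit point of the unit vectors $P_{K'^\circ}(z^\nu)/\|P_{K'^\circ}(z^\nu)\|$. Then

$$d\in K'^\circ,\qquad \langle d,P_{K'}(z)\rangle=0,\qquad \langle y,d\rangle\ge0 .$$

If $P_{K'}(z)\ne0$, the above fact gives $d\in E$. If $P_{K'}(z)=0$, then $d=z/\|z\|\in E$. Thus $d\in K^\circ$, and so $\langle y,d\rangle=0$. The same fact, applied to $K$, gives $y\in E$. Hence $y\in K'$, a contradiction. The second inequality is proved by interchanging each cone with its polar. □

We next give a GNCP whose index records the determinant of $Q$. Let $e$ be the first coordinate vector of $\Re^l$. For $x=(\tau,\sigma,a,p)\in\Re\times\Re^l\times\Re^m\times\Re^m$, put

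$$G(x)=(1,\ e+\sigma,\ a,\ 0),\qquad H(x)=(-1-\tau,\ e,\ p,\ 0),\qquad W(x)=(G(x),H(x)).$$

Notice that $W$ does not depend on $Q$.

**Proposition 2.2** *There is an absolute constant $c_1\in(0,1]$ such that $\|R_{K_Q}(W(x))\|\ge c_1$ for all $x\in\Sigma$ and $Q\in\mathcal O_m$. Moreover,*

$$\deg(R_{K_Q}\circ W)=\det Q .$$

**Proof.** By (3), $W(x)\in\Gamma_{K_Q}$ if and only if $G(x)\in\partial K_Q$ and

$$(-1-\tau,\ e,\ p,\ 0)=\lambda(-1,\ e+\sigma,\ a,\ \tfrac12Qa)$$

for some $\lambda>0$. This forces $a=p=0$, then $\|e+\sigma\|=1$ and $\lambda=1$, and finally $x=0$. So $0$ is the only zero of $R_{K_Q}\circ W$.

Given $x\in\Sigma$, choose a subspace $L$ of dimension $\min\{m,2\}$ that contains $a$ and $p$. By Proposition 2.1(a), the residual may be computed inside $E$. Use an orthonormal basis of $L$ and its image under $Q$ as coordinates. This reduces the computation to the case $m\le2$, $Q=I$, where compactness of the sphere gives $c_1$.

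It remains to find the sign of the Jacobian determinant at $0$. Put

$$B=\begin{bmatrix}I&Q^T/2\\ Q/2&I\end{bmatrix}.$$

The map $((t,\bar u),\lambda)\mapsto(t,\bar u)+\lambda(-t,A_Q\bar u)$, from $\partial K_Q\times(0,\infty)$ to $\Re^n$, is a local diffeomorphism at $(G(0),1)$. The first component of its inverse is $P_{K_Q}$. Differentiating, we find that the derivative of $P_{K_Q}$ at $G(0)+H(0)$ fixes $G(0)$, annihilates $H(0)$, halves the $s$-directions orthogonal to $e$, and acts as $(I+B)^{-1}$ on the last two blocks. The derivative of $R_{K_Q}\circ W$ at $0$ is therefore the direct sum of

$$(\tau,\sigma)\mapsto\tfrac12\bigl(\tau-\langle e,\sigma\rangle,\ \sigma+\tau e\bigr)\qquad\text{and}\qquad(a,p)\mapsto(I+B)^{-1}\bigl(a-p,\ \tfrac12Qa\bigr).$$

These maps have determinants $2^{-l}$ and $2^{-m}\det Q/\det(I+B)$, respectively. Since $B$ is positive definite, the degree is $\det Q$. □

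## 3 Dependence of the Derivatives on the Answers

Fix a scheme with $k$ projections. Since $P_K$ is positively homogeneous, we may assume that every query is a unit vector. Let $z_j=(t_j,s_j,a_j,b_j)$ be the queries in the run on $K_Q$ at $w$, and put

$$L(w,Q)=\operatorname{span}\{a_j,\ Q^Tb_j: j=1,\dots,k\}.$$

This subspace has dimension at most $2k$. If $Q'=Q$ on $L(w,Q)$, then Proposition 2.1(a) and induction on $j$ show that the runs on $K_Q$ and $K_{Q'}$ at $w$ coincide.

The two runs may differ at points near $w$, so one would expect the derivatives of the outputs to differ. We show that they almost never do if the output is smooth for *every* cone.

Call $(w,Q)$ *good* if $w$ is a Lebesgue point of the bounded Borel map that sends $w'$ to the list of queries in the run on $K_Q$ at $w'$. The good pairs form a Borel set. By Lebesgue's differentiation theorem, for each $Q$ the pair $(w,Q)$ is good for almost every $w$.

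**Proposition 3.1** *Let $q\ge1$. Assume that, for every cone $K$, the output $\Phi_K$ is $C^q$ near each point where it is nonzero. Let $(w,Q)$ and $(w,Q')$ be good, with $Q'=Q$ on $L(w,Q)$ and $\Phi_{K_Q}(w)\ne0$. Then $\Phi_{K_Q}$ and $\Phi_{K_{Q'}}$ have the same derivatives at $w$ up to order $q$.*

**Proof.** We construct a third cone that imitates $K_Q$ along one sequence tending to $w$ and imitates $K_{Q'}$ along another.

For each $\epsilon>0$, consider the points at which the queries for both cones are within $\epsilon$ of their common values $z_1,\dots,z_k$ at $w$. Since both pairs are good, this set has density one at $w$. It therefore contains points arbitrarily near $w$, in directions arbitrarily near any prescribed one.

Let $C_\nu=K_Q$ for odd $\nu$ and $C_\nu=K_{Q'}$ for even $\nu$. Choose unit vectors $d_\nu\in\Re^{2n}$ such that every unit vector is a limit point both of the odd terms and of the even terms. Put $w_0=w$. Once $w_\nu$ is chosen, let $Y_\nu\subset C_\nu$ and $Y^*_\nu\subset C_\nu^\circ$ be the finite sets of vectors $P_{C_\nu}(z)$ and $P_{C_\nu^\circ}(z)$, where $z$ ranges over the queries in the run on $C_\nu$ at $w_\nu$.

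For $\nu=1,2,\dots$, we choose $w_\nu$ so that

$$0<\|w_\nu-w\|<\frac1\nu,\qquad\left\|\frac{w_\nu-w}{\|w_\nu-w\|}-d_\nu\right\|<\frac1\nu,$$

and

$$\langle y,y^*\rangle\le0\qquad\text{for all } y\in Y_0\cup\dots\cup Y_\nu,\quad y^*\in Y_0^*\cup\dots\cup Y_\nu^*. \tag{4}$$

To see that this is possible, note that (4) is automatic when $y$ and $y^*$ come from indices of the same parity. The other new inequalities pair a projection of a new query with one of finitely many earlier vectors belonging to the other cone or its polar. Apply Proposition 2.1(b) with $L=L(w,Q)$, interchanging $Q$ and $Q'$ if necessary. It shows that these inequalities hold once the new queries are near enough to $z_1,\dots,z_k$, which the density property allows.

Let $C$ be the closed convex cone generated by all the sets $Y_\nu$. By (4), every $Y_\nu^*$ lies in $C^\circ$. Each query in the run on $C_\nu$ at $w_\nu$ is thus the orthogonal sum of its answer, which lies in $C$, and a vector of $C^\circ$. Its projection onto $C$ is therefore the same answer. Hence

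$$\Phi_C(w_\nu)=\Phi_{C_\nu}(w_\nu)\qquad\text{for all }\nu\ge0 .$$

In particular $\Phi_C(w)\ne0$, so $\Phi_C$ is $C^q$ near $w$.

Let $T$ be the Taylor polynomial of order $q$ of $\Phi_C-\Phi_{K_Q}$ at $w$, written in the increment. Then $T(w_\nu-w)=o(\|w_\nu-w\|^q)$ along odd $\nu$. If $T$ were nonzero, its nonzero homogeneous part of lowest degree would vanish at every limit point of the odd $d_\nu$, and hence everywhere. So $T=0$. The even indices give the same conclusion for $\Phi_C-\Phi_{K_{Q'}}$. □

## 4 Lower Bounds on the Number of Projections

Let $N$ be the set of points at distance less than $c_1/4$ from $W(\Sigma)$. For $w=(u,v)\in N$ and every $Q$, we have

$$\|w\|<4,\qquad\|u+v\|<4,\qquad\|R_{K_Q}(w)\|\ge c_1/2. \tag{5}$$

The next proposition shows that a map whose first derivatives behave as in Proposition 3.1 cannot have the degree found in Proposition 2.2. Its proof uses a standard way of conditioning a random orthogonal matrix on adaptive products (see, e.g., [RSF19]).

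**Proposition 4.1** *Fix a scheme with $2k<m$. Let $(w,Q)\mapsto h_Q(w)$ be a Borel map from $N\times\mathcal O_m$ to $\Re^n\setminus\{0\}$ that is $C^1$ in $w$. Assume:*

*(i) $h_Q(w)=h_{Q'}(w)$ and $\nabla h_Q(w)=\nabla h_{Q'}(w)$ whenever $(w,Q)$ and $(w,Q')$ are good and $Q'=Q$ on $L(w,Q)$;*

*(ii) either $\|\nabla h_Q(w)\|/\|h_Q(w)\|$ is bounded on $N\times\mathcal O_m$, or the map is semialgebraic.*

*Then $\deg(h_Q\circ W)\ne\det Q$ for some $Q$.*

**Proof.** By Fubini's theorem, there is a $\xi\in\Re^{2n}$ with $\|\xi\|<c_1/4$ such that $(W(x)+\xi,Q)$ is good for almost every $(x,Q)\in\Sigma\times\mathcal O_m$. Define $\eta_Q:\Sigma\to\Sigma$ by

$$\eta_Q(x)=\frac{h_Q(W(x)+\xi)}{\|h_Q(W(x)+\xi)\|},$$

and let $J(x,Q)$ be its Jacobian determinant. Shrinking $\xi$ to zero is a homotopy, so the integral formula for the degree gives

$$\deg(h_Q\circ W)=\int_\Sigma J(x,Q)\,dx. \tag{6}$$

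We first check that $J$ is integrable on $\Sigma\times\mathcal O_m$. In the first case of (ii), it is bounded. In the second case, the fibers $\eta_Q^{-1}(y)$ form a semialgebraic family, and the finite members of such a family have bounded cardinality [Dri98, Ch. 3]. For each $Q$, almost every fiber is finite by Sard's theorem. The area formula then bounds $\int_\Sigma|J(x,Q)|\,dx$ independently of $Q$.

Now let $Q$ be uniformly distributed. Fix an $x$ such that $J(x,\cdot)$ is integrable and, with $w=W(x)+\xi$, the pair $(w,Q)$ is almost surely good. Almost every $x$ qualifies. Reveal the vectors

$$Qa_1,\ Q^Tb_1,\ \dots,\ Qa_k,\ Q^Tb_k$$

in this order. By Proposition 2.1(a), the query $z_j$ is determined by the first $2j-2$ of them. Each step thus reveals $Q$ on a subspace $L$ whose dimension grows by at most one.

At each step, the conditional law of $Q$ is uniform on the set of orthogonal matrices having the revealed restriction to $L$. This follows by induction. That law is characterized by its invariance under right multiplication by the orthogonal matrices fixing $L$ pointwise. Conditioning on $Qa$, for a vector $a$ already determined, preserves invariance under those that also fix $a$. For a step that reveals $Q^Tb$, apply the same argument to $Q^T$.

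Let $\mathcal T$ denote everything revealed. The final subspace $L(w,Q)$ has dimension at most $2k<m$, so some reflection in a hyperplane fixes it pointwise. This reflection preserves the conditional law and changes the sign of the determinant. Hence

$$\mathbb E[\det Q\mid\mathcal T]=0 .$$

Let $Q'$ be a conditionally independent copy of $Q$ given $\mathcal T$. Almost surely, both $(w,Q)$ and $(w,Q')$ are good and $Q'=Q$ on $L(w,Q)$. By (i), $J(x,Q)=J(x,Q')$ almost surely. Therefore

$$\mathbb E[\det Q\cdot J(x,Q)]=\mathbb E[\det Q\cdot J(x,Q')]=\mathbb E\bigl[\,\mathbb E[\det Q\mid\mathcal T]\cdot J(x,Q')\bigr]=0 .$$

Integrating over $x$ and using (6), we obtain $\mathbb E[\det Q\cdot\deg(h_Q\circ W)]=0$. If the degree were always $\det Q$, this expectation would be 1. □

We can now prove our first main result.

**Theorem 4.1** *Let a merit scheme with $k$ projections satisfy S, and assume that $\pi_K$ is $C^2$ outside $\Gamma_K$ for every cone $K$ in $\Re^n$. If U1 or U2 holds, then $k\ge(n-3)/4$.*

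**Proof.** Suppose not. Then $2k<m$, because $m\ge(n-3)/2$. Put $h_Q=g_{K_Q}$ on $N$. It has no zeros, by S and (5). It is Borel in $(w,Q)$, being a limit of difference quotients of a Borel function. Proposition 3.1 with $q=2$ gives hypothesis (i) of Proposition 4.1.

By (5), all pairs $(K_Q,w)$ with $w\in N$ lie in one set $D_\rho$. So U1 gives the first case of (ii). Since $(z,Q)\mapsto P_{K_Q}(z)$ is semialgebraic, and derivatives of semialgebraic functions are semialgebraic, U2 gives the second case.

It remains to compute the degree. Let $K=K_Q$ and $w=(u,v)\notin\Gamma_K$. Put $z=u+v$ and $r=R_K(w)$. The path

$$\theta\mapsto\bigl(\theta P_K(z)+r,\ \theta P_{K^\circ}(z)-r\bigr),\qquad0\le\theta\le1,$$

joins $(r,-r)$ to $w$ and depends continuously on $w$. The residual equals $r$ all along it, so it avoids $\Gamma_K$. By S, the map $g_K\circ W$ is therefore homotopic on $\Sigma$, through maps without zeros, to $\gamma\circ R_K\circ W$, where $\gamma(r)=g_K(r,-r)$.

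Now $\gamma$ is the gradient of the $C^1$ function $r\mapsto\pi_K(r,-r)$, whose only stationary point is its minimizer $0$. The gradient of a $C^1$ function has index 1 at an isolated stationary point that is a local minimizer [Ama82]. By Proposition 2.2,

$$\deg(h_Q\circ W)=\deg(R_{K_Q}\circ W)=\det Q$$

for every $Q$. This contradicts Proposition 4.1. □

Since cones are convex sets, the bound also applies to schemes meant for all closed convex sets, such as smoother versions of the D-gap function, when they satisfy the hypotheses on cones.

Our second main result concerns smoothing the projection itself. Here the input of the scheme is a single vector $z\in\Re^n$.

**Theorem 4.2** *There is an absolute constant $c_0>0$ with the following property. Suppose that, for every cone $K$ in $\Re^n$, a scheme with $k$ projections outputs a $C^1$ map $\tilde P_K:\Re^n\to\Re^n$ with $\|\tilde P_K-P_K\|\le c_0$ on the unit ball. Assume that, on this ball, either $\nabla\tilde P_K$ is bounded independently of $K$ or the outputs are those of a scheme with semialgebraic maps. Then $k\ge(n-3)/4$.*

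**Proof.** Take $c_0=c_1/16$ and suppose that $2k<m$. The map

$$\Phi_K(u,v)=u-4\tilde P_K\bigl((u+v)/4\bigr)$$

is the output of a scheme with $k$ projections. Put $h_Q=\Phi_{K_Q}$. By (5), we have $\|h_Q-R_{K_Q}\|\le c_1/4$ and $\|R_{K_Q}\|\ge c_1/2$ on $N$. Hence $\|h_Q\|\ge c_1/4$ there, and a linear homotopy gives $\deg(h_Q\circ W)=\det Q$ for all $Q$. But hypothesis (i) of Proposition 4.1 holds by Proposition 3.1 with $q=1$, and (ii) holds by assumption. This is a contradiction. □

## 5 Smooth Merit Functions from a Linear Number of Projections

Our third main result shows that both lower bounds have the right order. The construction uses Whitney's method [Whi34] of patching tangent functions on a mesh that shrinks near the zero set. The count of projections comes from the shifted cubical covers of dimension theory (see [Ost65]).

**Theorem 5.1** *(a) For every $\epsilon>0$, there is a scheme with $n+1$ projections whose output $\tilde P_K$ is $C^\infty$, is within $\epsilon$ of $P_K$ everywhere, and has a derivative bounded independently of $K$.*

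*(b) There is a merit scheme with $4n+6$ projections that satisfies S and U1, whose output is $C^\infty$ outside $\Gamma_K$, and for which*

$$\tfrac14\|R_K\|^2\le\pi_K\le5\|R_K\|^2 .$$

*Moreover, let $G$ and $H$ be differentiable and let $x$ be a stationary point of $\pi_K(G(\cdot),H(\cdot))$. If $\nabla G(x)$ is nonsingular and $-[\nabla G(x)]^{-1}\nabla H(x)$ is positive semidefinite, then $x$ solves GNCP.*

**Proof.** Throughout, $C$ denotes constants that depend only on $n$.

(a) For $i=0,\dots,n$, let $\Lambda_i=\mathbb Z^n+\frac i{n+1}(1,\dots,1)$, and let $\Lambda$ be the union of these sets. Every $z$ is within $\kappa=\frac12-\frac1{2(n+1)}$ of some $\Lambda_i$ in the maximum norm, because each of its $n$ coordinates rules out at most one $i$. Take a $C^\infty$ function $\beta\ge0$ that is supported in $(-\frac12,\frac12)^n$ and positive on $[-\kappa,\kappa]^n$. The functions

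$$\varphi_\zeta(z)=\beta(z-\zeta)\Big/\sum_{\zeta'\in\Lambda}\beta(z-\zeta'),\qquad\zeta\in\Lambda,$$

form a partition of unity with bounded derivatives, and at most $n+1$ of them are nonzero at any point. Put

$$\tilde P_K(z)=\sum_{\zeta\in\Lambda}\varphi_\zeta(z/\delta)\,P_K(\delta\zeta).$$

Every projection that occurs is within $C\delta$ of $P_K(z)$. Since $\sum_\zeta\nabla\varphi_\zeta=0$, we get $\|\tilde P_K-P_K\|\le C\delta$ and $\|\nabla\tilde P_K\|\le C$. Taking $\delta$ small proves (a).

(b) We first smooth $f$ at a fixed scale. The function $\phi=\|P_K(\cdot)\|^2$ has the Lipschitz gradient $2P_K$. Patch its tangent functions together by setting

$$\phi_\delta(z)=\sum_{\zeta\in\Lambda}\varphi_\zeta(z/\delta)\bigl(2\langle P_K(\delta\zeta),z\rangle-\|P_K(\delta\zeta)\|^2\bigr).$$

At $z$, each tangent function that occurs differs from $\phi$ by at most $C\delta^2$ in value and $C\delta$ in gradient. Hence

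$$|\phi_\delta-\phi|\le C\delta^2,\qquad\|\nabla\phi_\delta-\nabla\phi\|\le C\delta,\qquad\|\nabla^2\phi_\delta\|\le C. \tag{7}$$

For $j\ge0$, let $f_j$ be given by (1) with $\phi$ replaced by $\phi_\delta$, where $\delta=\epsilon4^{-j}$. The number $\epsilon\in(0,1)$ will be taken small, depending only on $n$.

We next let the scale depend on the point. Put

$$\mu=\frac{f}{(1+\|w\|^2)^2},\qquad\mu_j=\frac{f_j}{(1+\|w\|^2)^2}.$$

Since $f\le\|w\|^2$ and $\|\nabla f\|\le C\|w\|$, we have $\mu\le1/4$ and $\|\nabla\mu_j\|\le C$. For small $\epsilon$, we also have $2^j|\mu_j-\mu|\le1/16$.

Take a $C^\infty$ function $\chi:\Re\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[3/2,\infty)$. Set $F=0$ on $\Gamma_K$. Outside $\Gamma_K$, let $j$ be the integer with $7/8\le2^j\mu<7/4$, and set

$$F=f_j+\chi(2^j\mu_j)(f_{j+1}-f_j).$$

Near a point where $2^j\mu=7/8$, the formulas with indices $j$ and $j+1$ both give $f_{j+1}$. So $F$ is $C^\infty$ outside $\Gamma_K$. Finding $j$ takes two projections, and $f_j$ and $f_{j+1}$ take $2(n+1)$ each, for a total of $4n+6$.

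By (7) and $2^{-j}\le\frac87\mu$, we have

$$|F-f|+\|\nabla F-\nabla f\|\le C\epsilon\mu^2 \tag{8}$$

outside $\Gamma_K$. Homogeneity gives $\langle\nabla f,w\rangle=2f$, and we also have $\mu^2(1+\|w\|)\le f$. For small $\epsilon$, (2) and (8) therefore yield

$$\tfrac12f\le F\le\tfrac32f\le\langle\nabla F,w\rangle,\qquad\langle\nabla_uF,\nabla_vF\rangle\le C\epsilon\mu^2(1+\|w\|). \tag{9}$$

Smoothing may have destroyed the sign condition in (2), so we restore it with a bounded factor. Let $p=-\langle u,v\rangle$ be the gap function, and define

$$\pi_K=\omega(p)F,\qquad\omega(p)=2+\frac p{\sqrt{1+p^2}} .$$

The two-sided bound on $\pi_K$ follows from (2), (9) and $1<\omega<3$. It shows that $\pi_K$ has derivative zero on $\Gamma_K$. Since $\nabla f$ is continuous and vanishes on $\Gamma_K$, (8) shows that $\pi_K$ is $C^1$ everywhere.

We have $\omega+p\omega'\ge\frac12$ and $\omega'=(1+p^2)^{-3/2}\ge(1+\|w\|^2)^{-3}$. By (9), outside $\Gamma_K$ and for small $\epsilon$,

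$$\begin{aligned}\langle\nabla_u\pi_K,\nabla_v\pi_K\rangle&=\omega^2\langle\nabla_uF,\nabla_vF\rangle-\omega\omega'F\langle\nabla F,w\rangle-(\omega')^2F^2p\\&\le C\epsilon\mu^2(1+\|w\|)-\omega'F^2(\omega+p\omega')\\&\le C\epsilon\mu^2(1+\|w\|)-\tfrac18\mu^2(1+\|w\|^2)\\&\le-\tfrac1{16}\mu^2.\end{aligned} \tag{10}$$

Thus $\|g_K\|^2\ge-4\langle\nabla_u\pi_K,\nabla_v\pi_K\rangle\ge\mu^2/4$, which gives S. On $D_\rho$, the quantity $\mu$ is bounded away from zero and $j$ is bounded above. So (7) bounds $\nabla^2\pi_K$ there, and U1 follows.

Finally, at the stationary point $x$ we have $\nabla_u\pi_K=-[\nabla G(x)]^{-1}\nabla H(x)\nabla_v\pi_K$. Hence $\langle\nabla_u\pi_K,\nabla_v\pi_K\rangle\ge0$, and (10) implies $(G(x),H(x))\in\Gamma_K$. □

## 6 Conclusion and Extensions

When the cone is available only through projections, two of them give a once differentiable merit function satisfying S. Under U1, the least number that gives a function which is also $C^2$ outside $\Gamma_K$ lies between $(n-3)/4$ and $4n+6$. The upper bound already provides derivatives of all orders there, and it excludes spurious stationary points for monotone problems.

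Several questions remain open. We have not determined the constant in front of $n$. Conditions U1 and U2 are used only to make $J$ integrable in Proposition 4.1, and we do not know whether the lower bound holds without either of them. The cone constructed in Proposition 3.1 need not be polyhedral, so our proof does not cover schemes required to be smooth only for polyhedral cones. Nor does it cover merit functions that depend on $x$ other than through $G(x)$ and $H(x)$.

Lastly, our bounds concern exact evaluation. One projection at a randomly perturbed point gives an unbiased estimate of a Gaussian smoothing of $P_K$, so Theorem 4.2 has no analog for unbiased estimation.
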